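# Towards Counting the Local Maxima of First-Order Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training maximizes a loss over an $\ell_p$ ball around each input. For a wide two-layer network at initialization and $p=2$, Deng, He, Huang and Su showed that this problem has one local maximum when the radius is small enough. We ask when the second local maximum appears and how fast the others follow, and we answer for every $2<p<\infty$. The answer depends on whether the network's gradient grows or shrinks with the input scale. If it grows, as for softplus, the critical radius in dimension $d$ has order $d^{\frac1p-\frac12+\frac1{2(p-1)}}$. There the number of local maxima converges in law to $2^{\mathrm{Poisson}(\lambda)}$, with $\lambda$ explicit. Beyond it we determine the logarithm of this number up to constants. At every small fixed perturbation ratio there are $e^{\Theta(d)}$ local maxima, with nearly equal values. If the gradient shrinks, as for tanh, the maximum stays unique up to a fixed ratio.

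## 1 Introduction

The inner problem of adversarial training is
$$\max_{\|\delta\|_p\le\varepsilon}L\big(y,f(x+\delta)\big),$$
and it is usually attacked by projected gradient ascent (PGA). Madry et al. [2] observed many local maxima with nearly equal values. Deng et al. [1] analyzed a softplus network at Xavier initialization with $p=2$. They proved convergence of PGA for small $\varepsilon$, and uniqueness of the local maximum below an unspecified radius. They also found that smaller inputs give more regular landscapes. We study the passage between these two pictures.

**Question 1.** *At what radius does the second local maximum appear, and how many are there beyond it?*

One might expect uniqueness to last as long as the network is nearly linear on the ball. This turns out to be false for softplus and true for tanh, which raises a second question.

**Question 2.** *Which property of the activation and of the input scale decides the matter?*

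### 1.1 Our contributions

We use the initialization and width of [1]. Let $\alpha(s)$ be the typical norm of $\nabla f$ at an input of norm $s\sqrt d$.

**Theorem 1.1 (Informal).** *Let $2<p<\infty$, and let the ratio $\bar r=\varepsilon/\|x\|_p$ be at most a small constant. If $\alpha'(s)<0$, there is one local maximum. If $\alpha'(s)>0$, there is an explicit $\lambda\asymp d\,\bar r^{\,2(p-1)/(p-2)}$ such that the number of local maxima is asymptotically $2^{\mathrm{Poisson}(\lambda)}$ for bounded $\lambda$, and is $e^{\Theta(\lambda)}$ when $\lambda\to\infty$.*

Sections 3 and 4 answer Question 1, and Section 5 discusses Question 2. Complete proofs are in the appendix.

### 1.2 Related work

**Adversarial examples in random networks.** Gradient methods find adversarial examples on random networks [3, 4, 5, 6]. In particular, Bubeck et al. [4] show that the gradient of a smooth two-layer network is nearly constant on Euclidean balls of radius $o(\sqrt d)$, up to logarithms. These works do not count local maxima. Our transition occurs well inside this nearly linear region.

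**Random landscapes.** On the Euclidean sphere, a strong enough linear term leaves a Gaussian landscape with only two critical points [7, 8]. Chen, Lu and Sen [9] study the complexity of Gaussian landscapes with potentials that are not rotation invariant. Our results give the typical count, and its limit law, for a finite network.

**Soft modes in glasses.** The idea that stiff degrees of freedom turn soft ones into double wells comes from glass physics [10]. Bouchbinder et al. [11] derive an effective one-site potential for coupled quartic oscillators by the replica method. Lemma 4.2 is a rigorous counterpart for our problem. Here the network's third derivative also contributes, and it can reverse the sign of the effect.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $v_A$, $M_{AS}$ for restrictions to index sets. Scalar functions act on vectors entrywise, and $Z\sim\mathcal N(0,1)$. An event holds *w.h.p.* if its probability tends to one, and *w.o.p.* if it fails with probability $O(d^{-M})$ for every $M$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters below. In powers $\tau^c$ and $d^{-c}$, the constant depends only on $p$.

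**Setup.** Let
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(G_r\cdot x/\sqrt d).$$
We let $d\to\infty$ under the following assumptions.

1. The $G_r$ are the rows of a standard Gaussian $m\times d$ matrix $G$, the $a_r$ are independent uniform signs, and $m\ge d^{5/2}$.
2. The activation $\sigma\in C^4$ is nonconstant, with bounded derivatives of orders one to four.
3. The input is deterministic, with $\|x\|=s\sqrt d$ and $\|x\|_\infty\le C_0$.
4. The parameters $p\in(2,\infty)$, $s>0$ and $C_0$ are fixed.

We maximize $f(x+\delta)$ over $\|\delta\|_p\le\varepsilon$. Section 5.2 translates the results to losses. A feasible $\delta$ is *stationary* if $\nabla f(x+\delta)\cdot(\delta'-\delta)\le0$ for all feasible $\delta'$. These are the fixed points of PGA. Let $N$ count the local maxima and $N'\ge N$ the stationary points.

Define
$$\alpha^2=\mathbb E\,\sigma'(sZ)^2,\qquad \kappa=\frac{d(\alpha^2)}{d(s^2)}=\mathbb E\big[\sigma''(sZ)^2+\sigma'(sZ)\sigma'''(sZ)\big].$$
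Put $\theta=\frac1{p-1}$, $k=\frac{p-1}{p-2}$ and $\nu=\mathbb E|Z|^{1+\theta}$. Write $\varepsilon=\rho(\nu d)^{1/p}$, so that $\rho\asymp\varepsilon/\|x\|_p$. Finally, set
$$b=\frac{\nu\kappa\rho^2}{\alpha^2},\qquad w_*=(p-2)(\theta b_+)^k,\qquad \lambda=\sqrt{2/\pi}\;d\,w_* .$$

## 3 Main Results

**Theorem 3.1 (Main Theorem).** *There are $\rho_0,c,C>0$ such that the following hold for every sequence $0<\rho=\rho(d)\le\rho_0$.*

1. *If $\kappa>0$ and $\lambda\to\lambda_\infty<\infty$, then $N$ converges in law to $2^\Pi$, where $\Pi$ is Poisson with mean $\lambda_\infty$. If $\lambda_\infty=0$, then $N'=1$ w.h.p.*
2. *If $\kappa>0$ and $\lambda\to\infty$, then $e^{c\lambda}\le N\le N'\le e^{C\lambda}$ w.h.p.*
3. *If $\kappa<0$, then $N'=1$ w.h.p.*
4. *Let $f^*$ be the maximum value. W.h.p. every stationary point satisfies*
$$\frac{f^*-f(x+\delta)}{f^*-f(x)}\le C\rho^{\frac{4p-2}{p-2}}+d^{-2}.$$

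**Corollary 3.1 (Projected gradient ascent).** *W.h.p., for every starting point and every fixed step size in $(0,c\sqrt d]$, all limit points of PGA on $f$ satisfy the bound in part 4. If $\kappa<0$, or if $\kappa>0$ and $\lambda\to0$, then PGA converges to the global maximizer.*

### 3.1 Our interpretation

Take softplus and $p=3$. The adversary can change the output by a constant once $\varepsilon\asymp d^{-1/6}$. The maximum stays unique until $\varepsilon\asymp d^{1/12}$, where it is unique with probability $e^{-\lambda}+o(1)$. For small fixed $\rho$ there are $e^{\Theta(d\rho^4)}$ local maxima, and each achieves a fraction $1-O(\rho^{10})$ of the optimal gain.

The following heuristic explains $\kappa$. Moving one coordinate far in either direction enlarges the input. If larger inputs have larger gradients, all other coordinates then gain more. This reward is quadratic in the displacement $t$, while the budget spent is $|t|^p$. A coordinate with almost no linear incentive therefore has two stable positions, and each such coordinate doubles the count.

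## 4 Proof Sketch

Write $\delta=\rho u$. We maximize
$$F(u)=\frac{\sqrt d}{\alpha\rho}f(x+\rho u)\quad\text{over}\quad B=\{u:\|u\|_p^p\le\nu d\}.$$
Let $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$, $\phi=\psi^{-1}$, and
$$\Psi(t)=\psi(t)-bt .$$
The equation $\Psi(t)=h$ has three roots if $|h|<w_*$ and one if $|h|>w_*$. We use the scales
$$\tau=\max\{\rho,d^{-1/(2k)}\},\qquad w=\tau^{2k},\qquad \ell=\tau^{2/(p-2)},\qquad n_0=dw+\log^2d .$$
Thus $\tau^2\ell=\ell^{p-1}=w\ge1/d$ and $|b|\le C\tau^2$. We always take $\tau$ sufficiently small, by decreasing $\rho_0$ and increasing $d$. With $\gamma=\min\{k-1,1\}/8$ we have $n_0\le C\tau^{2+8\gamma}d$.

- A set $A\subset[d]$ is *small* if $|A|\le\tau^{2+4\gamma}d$. Sets of size $Cn_0$ are small.
- A point $u$ is *regular* if $\#\{i:|u_i|\le t\}\le C(dt^{p-1}+\log^2d)$ for all $t\ge\ell$. Later constants may depend on this $C$.
- A point $u\in B$ is *$e$-stationary* if $\|e\|\le\tau^{1+\gamma}\sqrt d$ and $(\nabla F(u)+e)\cdot(u'-u)\le0$ for all $u'\in B$.

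**Lemma 4.1 (Few small coordinates).** *W.o.p. every global maximizer is regular.*

The central step says that on small sets of coordinates, stationary points respond to a force as if the coordinates did not interact.

**Lemma 4.2 (Decoupling).** *W.o.p. the following holds whenever $u$ is regular and $e$-stationary, and $u'$ is $e'$-stationary. Put $v=u'-u$, $\Delta=e'-e$ and $E=\tau^2\|v\|+\|\Delta\|$.*

*(i) There is a set $A_0$ with $|A_0|\le Cn_0$ and*
$$E\le C(\tau^2\|v_{A_0}\|+\|\Delta\|)\le C'(w\sqrt{n_0}+\|\Delta\|).$$

*(ii) For every small $A$, we have $\|(\Psi(u')-\Psi(u)-\Delta)_A\|\le\tau^cE$.*

Choose a global maximizer $u^*$ measurably, and define the *fields* $h=\Psi(u^*)$. If $u$ is $e$-stationary with $\|e\|\le Cw\sqrt{n_0}$, the two lemmas give
$$\|u-u^*\|\le C\ell\sqrt{n_0},\qquad \|(\Psi(u)-h-e)_A\|\le\tau^cw\sqrt{n_0}\quad\text{for small }A. \tag{1}$$
Such a $u$ is itself regular, since $\#\{|u_i|\le t\}\le\#\{|u_i^*|\le2t\}+\|u-u^*\|^2/t^2$.

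**Lemma 4.3 (Second-order condition).** *W.o.p. the following holds for all $C^2$ functions $U(u)=\sum_iU_i(u_i)$ with $\|\nabla U\|\le Cw\sqrt{n_0}$ and $|U_i''|\le C\tau^2$. Every local maximum $u$ of $F+U$ on $B$ satisfies $\Psi'(u_i)-U_i''(u_i)\ge-\tau^{2+c}$ for all $i$.*

Near the critical radius these facts yield the exact formula $N=2^K$, where $K=\#\{i:|h_i|<w_*\}$. It remains to understand the smallest fields.

**Lemma 4.4 (Poisson statistics).** *Suppose $dw\le\log^2d$. For a deterministic interval $Q\subset[-Cw,Cw]$, let $K_Q=\#\{i:h_i\in Q\}$. For each fixed $n$,*
$$\mathbb E\big[K_Q(K_Q-1)\cdots(K_Q-n+1)\big]=(1+o(1))\big(d|Q|/\sqrt{2\pi}\big)^n+o(1).$$

**Lemma 4.5 (Many weak fields).** *Suppose $dw\ge\log^2d$, and fix $\epsilon_1\in(0,1)$. There is $c'>0$ such that, if $\rho_0$ is small enough, w.h.p. at least $c'dw$ indices satisfy $|h_i|\le\epsilon_1w$.*

For larger radii we produce many maxima by rewarding prescribed signs on these indices. The matching upper bound comes from the area formula.

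## 5 Implications and Extensions

### 5.1 Scale, landscape and activation

Fix the direction of $x$, and let $\varepsilon=\bar r\|x\|_p$. Since $s^2\kappa/\alpha^2=s\alpha'(s)/\alpha(s)$,
$$\lambda\ \propto\ d\left(\bar r^{\,2}\,\frac{d\log\alpha}{d\log s}\right)_+^{k}.$$
So the activation and the scale enter $\lambda$ through a single number.

For softplus, $\alpha^2=\frac14+\frac14\mathbb E\tanh^2(sZ/2)$, and
$$s\frac{d(\alpha^2)}{ds}=\frac14\,\mathbb E\big[sZ\tanh(sZ/2)\operatorname{sech}^2(sZ/2)\big]>0 .$$
By dominated convergence this tends to zero both as $s\to0$ and as $s\to\infty$. In the critical window, the limiting probability of a unique maximum therefore tends to one for small inputs, in agreement with [1]. It also tends to one for large inputs, so the worst scale is an intermediate one. Here $d\to\infty$ first.

For tanh and the logistic sigmoid, $\sigma'(t)^2$ strictly decreases in $|t|$. Hence $\kappa<0$ at every scale, and part 3 applies.

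### 5.2 General losses

The cross-entropy loss with $y\in\{0,1\}$ has a nonvanishing derivative in $f$. Since $-f$ has the same law as $f$, parts 1–3 apply to it unchanged.

For the quadratic loss, fix $y$ and suppose $\rho\sqrt d\to\infty$. The value $f(x)$ is bounded in probability, and every local maximum of $\pm f$ gains at least $c\rho\sqrt d$ (Section A.7). So w.h.p. the local maxima of $(y-f)^2$ are exactly those of $f$ together with those of $-f$. There are two in the uniqueness regimes, and $e^{\Theta(\lambda)}$ in the regime of part 2.

## 6 Conclusions and Future Work

For $2<p<\infty$ and small ratios, the sign of $\alpha'(s)$ decides whether the adversary's landscape splits, and $\lambda$ measures how much. We do not treat $\kappa=0$, trained weights, or $p=\infty$. The last case corresponds to $k=1$, where our decoupling estimate has no small parameter. The optimal constants in part 2 also remain open.

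## References

[1] Z. Deng, H. He, J. Huang, W. J. Su. Towards understanding the dynamics of the first-order adversaries. arXiv:2010.10650.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083.

[3] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927.

[4] S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863.

[5] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.

[6] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209.

[7] Y. Fyodorov, P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.*, 2014.

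[8] D. Belius, J. Černý, S. Nakajima, M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*, 2022.

[9] W.-K. Chen, T.-L. Lu, A. Sen. Complexity of the $p$-spin Hamiltonian with a non-rotationally invariant potential. arXiv:2602.11036.

[10] V. Gurevich, D. Parshin, H. Schober. Anharmonicity, vibrational instability, and the Boson peak in glasses. *Phys. Rev. B* 67, 094203, 2003.

[11] E. Bouchbinder, E. Lerner, C. Rainone, P. Urbani, F. Zamponi. Low-frequency vibrational spectrum of mean-field disordered systems. arXiv:2012.11558.

[12] R. Latała. Estimation of moments of sums of independent real random variables. *Ann. Probab.* 25, 1997.

# Appendix

## A Omitted Proofs

### A.1 Estimates for the network

Let $z_r=G_r\cdot x/\sqrt d$ and $\xi^0_r=a_r\sigma'(z_r)/(\alpha\sqrt m)$. Put $g=\nabla F(0)=G^T\xi^0$ and
$$J=\frac1{\alpha\sqrt{md}}\sum_ra_r\sigma''(z_r)G_rG_r^T,\qquad T(u)=\frac1{\alpha d\sqrt m}\sum_ra_r\sigma'''(z_r)(G_r\cdot u)G_rG_r^T .$$
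Let $P$ be the projection onto $x^\perp$. Put $\hat\xi=\xi^0/\|\xi^0\|$ (a fixed unit vector if $\xi^0=0$) and $\zeta=PG^T\hat\xi$. Since $GP$ is independent of $(a,z)$, the vector $\zeta$ is standard Gaussian on $x^\perp$ and independent of $(a,G-\hat\xi\zeta^T)$. We often condition on the latter pair and write $F_\zeta$ and $h(\zeta)$.

Set $\omega(t)=\sqrt{t\log(e/t)}$, $\eta=\tau^{1/(16(k+1))}$, $\chi=\min\{\phi',1/\eta\}$ and $D=\operatorname{diag}\chi(g)$. Since $\phi'(t)=\theta|t|^{-1/k}$, the function $\chi$ is $C\tau^{-1/16}$-Lipschitz.

**Lemma A.1.** *W.o.p. all of the following hold.*

*(a) $\|G\|\le3\sqrt m$, $\|\xi^0\|=1+O(\tau)$, $\|g-\zeta\|\le C\log d$, and $\|g\|_{1+\theta}^{1+\theta}=(1+O(\tau))\nu d$. Also $\#\{|g_i|\le t\}\asymp td$ for $\tau\le t\le1$.*

*(b) $\|T(u)\|\le C\|u\|/\sqrt d$ for all $u$. If $\|u\|\le2\sqrt d$, then $\|\nabla^2F(u)-\rho J-\rho^2T(u)\|\le C\rho^{5/2}$.*

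*(c) If $n_0/d\le t\le1$ and $|S|\le td$, then $\|J_{SS}\|+\|g_S\|/\sqrt d\le C\omega(t)$.*

*(d) If $|S|\le\tau d$, then $\|(J\phi(g))_S\|\le\tau^c\sqrt d$ and $\|(\rho^2T(\phi(g))+\rho^2JDJ-bI)_{SS}\|\le\tau^{2+c}$.*

*Proof.* For i.i.d. symmetric $X_r$ and $q\ge2$, Latała [12] proves
$$\Big\|\sum_{r\le m}X_r\Big\|_{L^q}\asymp\sup\Big\{\frac qj\Big(\frac mq\Big)^{1/j}\|X_1\|_{L^j}:\ \max(2,q/m)\le j\le q\Big\}.$$
By symmetrization, centered i.i.d. variables with $\|X_1\|_{L^j}\le Lj^\beta$ for all $j\ge2$, where $1\le\beta\le2$, therefore satisfy
$$\mathbb P\Big(\Big|\sum_rX_r\Big|>CL(\sqrt{mq}+q^\beta)\Big)\le e^{-q}. \tag{2}$$

(a) The bound on $\|G\|$ is standard. By (2), w.o.p. $\|\xi^0\|=1+O(\log d/\sqrt m)$ and $|g\cdot x|\le C\|x\|\log d$. Thus $g$ and $\zeta$ differ entrywise by $O(\log d/\sqrt d)=o(\tau)$ from the standard Gaussian vector $\zeta+Zx/\|x\|$, with $Z$ independent. Gaussian concentration and Chernoff's bound give the rest, because $\tau^2d\ge d^\theta$.

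(b) For $\|y\|\le2$ and $\|v\|\le1$, consider
$$\sum_ra_r\big[\sigma'''(z_r+\rho G_r\cdot y)-\sigma'''(z_r)\big](G_r\cdot v)^3 .$$
The function $\sigma'''$ is $\frac12$-Hölder. So between pairs $(y,v)$ at distance $t$, the increment of a summand has $L^j$ norm at most $C\sqrt{\rho t}\,j^{7/4}$. Chain along $2^{-i}$-nets, using (2) with $q=Cid$ at level $i\ge1$. W.o.p. the supremum is at most $C\sqrt\rho(\sqrt{md}+d^{7/4})\le C\sqrt{\rho md}$. Likewise $\sup_v|\sum_ra_r\sigma'''(z_r)(G_r\cdot v)^3|\le C\sqrt{md}$. Polarization and integration of $\nabla^3F$ from $0$ to $u$ give (b).

(c) Apply (2) to $v^TJv$ and $v\cdot g$ with $q=Ctd\log(e/t)$. Take a union bound over supports and $\frac14$-nets of their unit spheres.

(d) Fix a unit vector $v$ with at most $\tau d$ nonzero entries. Each estimate below fails with probability at most $Ce^{-\sqrt\tau d}$, which permits the same union bound. For $j=0,1,2$ let
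$$\xi^j_r=\frac{a_r\sigma^{(j+1)}(z_r)(G_r\cdot v)^j}{\alpha\sqrt m},\qquad Y^j=G^T\xi^j .$$
Then $v^TJ\phi(g)/\sqrt d$, $v^TT(\phi(g))v$ and $v^TJDJv$ are the averages over $i\in[d]$ of
$$\phi(Y_i^0)Y_i^1,\qquad \phi(Y_i^0)Y_i^2,\qquad \chi(Y_i^0)(Y_i^1)^2. \tag{3}$$
Let $P'$ project onto $\operatorname{span}(x,v)$, let $G'$ be an independent copy of $G$, and put $X^j=(G(I-P')+G'P')^T\xi^j$. Given $(a,GP')$, the triples $(X_i^0,X_i^1,X_i^2)$ are i.i.d. centered Gaussian with covariances $\Sigma_{jl}=\xi^j\cdot\xi^l$.

The correlation of $z_r$ and $G_r\cdot v$ is $O(\sqrt\tau)$. So (2) gives $\|X^j-Y^j\|\le C\tau^{1/4}\sqrt d$ and, up to errors $O(\sqrt\tau)$,
$$\Sigma_{00}=1,\quad\Sigma_{01}=0,\quad\Sigma_{11}=\alpha^{-2}\mathbb E\sigma''(sZ)^2,\quad\Sigma_{02}=\alpha^{-2}\mathbb E[\sigma'(sZ)\sigma'''(sZ)].$$
Replacing $Y$ by $X$ changes the averages of (3) by $O(\tau^c)$. For the first two, use that $\phi$ is $\theta$-Hölder. For the third, replacing $Y^1$ costs $O(\tau^{1/4}/\eta)$. Replacing $Y^0$ then costs $O(\tau^{1/16})$ on the indices with $|X_i^1|\le\tau^{-1/16}$, and $O(\tau^{1/4}/\eta)$ on the others by Bernstein's inequality.

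By Bernstein's inequality again, the new averages are within $C\tau^{1/4}/\eta$ of their means. We have $\mathbb E\phi'(Z)=\mathbb EZ\phi(Z)=\nu$ and $\mathbb E\chi(Z)=\nu-O(\eta^{k-1})$. The means are thus $0$, $\nu\Sigma_{02}$ and $\nu\Sigma_{11}$, up to $O(\tau^c)$. The last two sum to $b/\rho^2+O(\tau^c)$. ∎

We record two consequences on this event.

**Stationary points.** On the Euclidean ball of radius $2\sqrt d$, which contains $B$, we have $\|\nabla^2F\|\le C\tau$. So an $e$-stationary point has $\nabla F(u)+e=g+O(\tau\sqrt d)\ne0$. It therefore lies on $\partial B$, with $\nabla F(u)+e=\mu\psi(u)$ for some $\mu>0$. Since $\|\psi(u)\|_{1+\theta}^{1+\theta}=\nu d$, comparing $\ell_{1+\theta}$ norms gives
$$\mu=1+O(\tau),\qquad\|\psi(u)-g\|\le C\tau\sqrt d,\qquad\|u-\phi(g)\|\le C\tau^\theta\sqrt d. \tag{4}$$

**Shifts of $\zeta$.** For $\Delta\in x^\perp$ with $\|\Delta\|\le\sqrt m$, and $u\in B$,
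$$F_{\zeta+\Delta}(u)-F_\zeta(u)=(1+O(\tau))\,\Delta\cdot u,\qquad\nabla F_{\zeta+\Delta}(u)-\nabla F_\zeta(u)=\Delta+O(\tau\|\Delta\|). \tag{5}$$
Indeed, with $G(t)=G+t\hat\xi\Delta^T$ we have $\frac d{dt}F_{\zeta+t\Delta}(u)=(\Delta\cdot u)\beta_t(u)$, where
$$\beta_t(u)=\frac1{\alpha\sqrt m}\sum_ra_r\hat\xi_r\,\sigma'\big(z_r+\rho G_r(t)\cdot u/\sqrt d\big).$$
Here $\beta_t(0)=\|\xi^0\|$ and $\|\nabla\beta_t\|\le C\rho\|G(t)\|/\sqrt{md}\le C\tau/\sqrt d$.

### A.2 Proof of Lemma 4.1

Let $L$ be a large constant, and then $t_0$ a small one. It suffices to treat dyadic multiples $t$ of $\ell$ in $[\ell,t_0]$. Fix $I\subset[d]$ of size $n=\lceil Ldt^{p-1}+\log^2d\rceil$, and a subspace $V\subset\mathbb R^I\cap x^\perp$ of dimension $n-1$. Condition on everything except the component of $\zeta$ in $V$.

Suppose $\zeta$ and $\zeta'=\zeta+\Delta$, with $\Delta\in V$, both satisfy Lemma A.1. Suppose they have global maximizers $u,u'$ whose entries on $I$ are at most $t$ in absolute value. We claim that $\|\Delta\|_1\le Cnt^{p-1}$, with $C$ independent of $L$.

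Replace $u_I$ by $5t\operatorname{sgn}\Delta_I$, and multiply the whole vector by $1-Cnt^p/d\ge\frac12$ to obtain $u''\in B$. Along the first move,
$$\|(\nabla^2F)_{II}\|\le C\tau\omega(n/d)+C\tau^2\le Ct^{p-2}.$$
The last inequality is clear if $t^{p-2}\ge\tau$. Otherwise $n/d\le(t^{p-2})^{1+2\gamma}$, and we use $\tau^2\le t^{p-2}$. Also $|\partial_iF_\zeta(u)|\le Ct^{p-1}$ on $I$. So the first move costs at most $Cnt^p$. The second does too, since $\|\nabla F\|\le C\sqrt d$. By (5),
$$F_\zeta(u)-Cnt^p+2t\|\Delta\|_1\le F_{\zeta'}(u'')\le F_{\zeta'}(u')\le F_\zeta(u)+\tfrac32t\|\Delta\|_1,$$
which proves the claim.

A central hyperplane section of the unit $\ell_1$ ball in $\mathbb R^n$ has volume at most $n^{3/2}2^n/n!$, because the ball contains a cone of height $n^{-1/2}$ over it. The set of such $\zeta$ thus has conditional probability at most $C^nt^{(p-1)(n-1)}$. Summing over $I$ gives at most $(Cdt^{p-1}/n)^nt^{1-p}\le de^{-n}$ for large $L$. ∎

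Call the weights *good* if the conclusions of Lemmas A.1 and 4.1 hold.

### A.3 Proof of Lemma 4.2

Work on the event of Lemma A.1. Let $\Lambda$ be diagonal, with $\Lambda_i$ the divided difference of $\psi$ between $u_i$ and $u_i'$. Then $\Lambda_i\asymp\max(|u_i|,|u_i'|)^{p-2}$. Let $H$ be the average of $\nabla^2F$ on the segment from $u$ to $u'$. By (b) and (4),
$$H=\rho J+\rho^2T(\phi(g))+O(\tau^{2+c}).$$
Subtracting the stationarity equations gives
$$\mu'\psi(u')-\mu\psi(u)=\mu\Lambda v+(\mu'-\mu)\psi(u')=Hv+\Delta. \tag{6}$$

**Step 1: a weighted norm.** Put $\|v\|_*^2=\sum_i(\Lambda_i+\tau^2)v_i^2$. For dyadic $t\le\frac12$ let $I_t=\{i:t/2<\Lambda_i+\tau^2\le t\}$, and let $I_1$ contain the remaining indices. Only $t\ge\tau^2$ occurs, and $\|v_{I_t}\|\le\sqrt{2/t}\,\|v\|_*$.

By regularity, $A\cup\bigcup_{t'\le t}I_{t'}$ has at most $Cdt^{1+2\gamma}$ elements. By (c), the restriction of $J$ to this set has norm at most $Ct^{(1+\gamma)/2}$. Summing over $t$,
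$$|v^TJv|\le C\sum_tt^{(1+\gamma)/2}\|v\|\|v_{I_t}\|\le C\|v\|\|v\|_*. \tag{7}$$
By Hölder's inequality, $\psi(u')\cdot v$ and $-\psi(u)\cdot v$ are nonnegative. Their sum is $v^T\Lambda v$. Pairing (6) with $v$ therefore gives $\|v\|_*^2\le C(\tau\|v\|\|v\|_*+E\|v\|)$, and so
$$\|v\|_*\le C_1E/\tau. \tag{8}$$

Take $A_0=\{i:\Lambda_i\le4C_1^2\tau^2\}$. Then $\tau^2\|v_{A_0^c}\|\le E/2$. Also $|u_i|,|u_i'|\le C\ell$ on $A_0$, so $|A_0|\le Cn_0$. This proves (i).

By (a) and (4), there are $cd$ indices at which $|u_i|,|u_i'|\in[c,C]$. Restricting (6) to them and using (8) gives
$$|\mu'-\mu|\sqrt d\le CE/\tau. \tag{9}$$

**Step 2: the response of the other coordinates.** Define
$$S=A\cup\{\Lambda_i\le\tau\},\qquad R=S\cup\{|g_i|\le\eta^k\}\cup\{|\psi(u_i)-g_i|+|\psi(u_i')-g_i|>\sqrt\tau\}.$$
Then $|S|\le\tau d$ and $|R|\le C\eta^kd$, so $\|J_{RR}\|\le C\eta^{1/2+\gamma}$. By (8), $\|v_{S^c}\|\le C\sqrt\tau\,E/\tau^2$. The dyadic decomposition also gives
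$$\|J_{AR}v_R\|\le C\sum_t\min\{t^{(1+\gamma)/2},\eta^{1/2+\gamma}\}\,t^{-1/2}\|v\|_*\le C\eta^{\gamma/2}E/\tau. \tag{10}$$

Off $R$ we have $(\mu\Lambda_i)^{-1}=\chi(g_i)+O(\tau^{1/4})$ and $\chi(g_i)g_i=\theta\phi(g_i)$. Solving (6) there, with (4) and (9), yields
$$v_{R^c}=\big[\rho DJv_S-\theta(\mu'-\mu)\phi(g)\big]_{R^c}+O(\tau^{1/4}E/\tau).$$
Multiply by $\rho J_{AR^c}$. Including the coordinates of the bracket that lie in $R$ changes the result by at most
$$C\tau^2\eta^{-1}\|J_{RR}\|^2\|v\|+C\|J_{RR}\|E=O(\tau^cE).$$
By (d) and (9), the term containing $\phi(g)$ then contributes $O(\tau^cE)$. Together with (10), this gives $\rho(Jv)_A=\rho^2(JDJv_S)_A+O(\tau^cE)$. Using (d) again,
$$(Hv)_A=\rho^2\big((JDJ+T(\phi(g)))v_S\big)_A+O(\tau^cE)=bv_A+O(\tau^cE).$$

**Step 3: the multiplier.** We have $\mu'\psi(u')=g+\rho Ju'+e'+O(\tau^2\sqrt d)$. By (c), (d) and (4), it follows that $\|\psi(u')_A\|\le\tau^{1+c}\sqrt d$. By (9), equation (6) on $A$ now reads
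$$\mu(\psi(u')-\psi(u))_A=bv_A+\Delta_A+O(\tau^cE).$$
Dividing by $\mu=1+O(\tau)$ proves (ii). ∎

Combining the lemma with (5) shows how the fields move. If $\zeta$ is good, $\Delta\in x^\perp$, $\|\Delta\|\le\frac12\tau^{1+\gamma}\sqrt d$ and $A$ is small, then
$$\|(h(\zeta+\Delta)-h(\zeta)-\Delta)_A\|\le\tau^c(\|\Delta\|+w\sqrt{n_0}). \tag{11}$$

### A.4 Proof of Lemma 4.3

The point $u$ is $\nabla U(u)$-stationary, hence regular by the remark after (1). Let $\beta=\tau^{2+c/2}$, with $c$ from Lemma 4.2, and let $\mathbf 1_i$ be the $i$th basis vector. Take a closed neighborhood of $u$ in $B$ on which $u$ maximizes $F+U$. For $t>0$, let $u'=u+v$ maximize
$$(F+U)(u')-\tfrac\beta2\|v-t\mathbf 1_i\|^2$$
on this neighborhood. Comparison with $u$ gives $\|v-t\mathbf 1_i\|\le t$, so $v_i\ge0$ and $\|v\|\le2t$.

For small $t$, the point $u'$ is $e'$-stationary with $e'=\nabla U(u')-\beta(v-t\mathbf 1_i)$, and $E\le C\tau^2t$. Lemma 4.2(ii) with $A=\{i\}$ gives
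$$(\Psi-U_i')(u_i')-(\Psi-U_i')(u_i)+\beta v_i\ge\beta t-C\tau^{2+c}t>0 .$$
Thus $v_i>0$. Divide by $v_i$ and let $t\to0$. ∎

### A.5 Proof of Lemma 4.4

Fix $I$ with $|I|=n$. The vector $y=\zeta_I$ is Gaussian with covariance $P_{II}=I_n+O(1/d)$, and it is independent of $\zeta-P_{[d]I}P_{II}^{-1}y$. Condition on this last vector and on $(a,G-\hat\xi\zeta^T)$. Let $Y$ be the set of good $y$ with $\|y\|\le\log d$, and put $\mathcal R(y)=y-h_I(y)$. By (11),
$$\|\mathcal R(y')-\mathcal R(y)\|\le d^{-c}(\|y'-y\|+1/d)\qquad(y,y'\in Y). \tag{12}$$

Suppose some $y_0\in Y$ has $\|h_I(y_0)\|\le Cw$. By (12), every $y\in Y$ with $h_I(y)\in Q^n$ lies within $O(w)$ of $y_0$. For $y\in Y$ in that range, $h_I(y)=y-\mathcal R(y_0)+O(d^{-1-c})$. So within $Y$, the set $\{h_I\in Q^n\}$ lies between two cubes near $y_0$ with sides $(|Q|\pm d^{-1-c})_+$. If there is no such $y_0$, this set is empty. Hence, uniformly in $I$,
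$$\mathbb P(h_I\in Q^n)\le(1+o(1))(|Q|/\sqrt{2\pi})^n+o(d^{-n}).$$

For the lower bound, let $\pi_i=\mathbb P(|h_i-\zeta_i|>\sqrt\tau)$. By (a) and (4), $\sum_i\pi_i=o(d)$. With probability at least $1-o(1)-\sum_{i\in I}\pi_i$ over the conditioning, two things hold:

- the complement of $Y$ has conditional probability at most $d^{-3n}$;
- some $y\in Y$ has $\|\mathcal R(y)\|\le\sqrt{n\tau}$.

Then $Y$ is $d^{-2}$-dense in the unit ball, and $\mathcal R=o(1)$ on $Y$ by (12). Choose successively $y_{j+1}\in Y$ within $d^{-2}$ of $\mathcal R(y_j)$. By (12), eventually $\|y_{j+1}-y_j\|=O(d^{-1-c})$. This produces a point $y_0=o(1)$ in $Y$ with $\|h_I(y_0)\|\le w$.

The density of $y$ near $y_0$ is $(1+o(1))(2\pi)^{-n/2}$, so the inner cube gives the matching conditional lower bound. Summing over ordered $n$-tuples finishes the proof. ∎

### A.6 Proof of Lemma 4.5

We use a continuous form of the switching method from combinatorics. Let $c$ be the exponent in (11). Choose a geometric sequence $\sqrt\tau=t_0>\dots>t_{j_*}=\epsilon_1w$ with $t_j/t_{j+1}\le\tau^{-c/4}$, where $j_*$ depends only on $p$. Let $N_j=\#\{|h_i|\le t_j\}$. For good weights, (a) and (4) give $N_0\ge c_0dt_0$.

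Put $c_j=c_0(24e^4)^{-j}$ and $n=\lfloor c_{j_*}dt_{j_*}\rfloor\asymp dw$. It suffices to show that each event
$$\mathcal B=\{\text{good},\ N_j\ge c_jdt,\ N_{j+1}<c_{j+1}dt'\},\qquad t=t_j,\ t'=t_{j+1},$$
has probability at most $e^{-n}$.

Consider triples $(\zeta,I,y)$ in which $\zeta\in\mathcal B$, the set $I\subset\{|h_i|\le t\}$ has size $n$, and $y\in\mathbb R^I$ satisfies $\|y+h_I\|_\infty\le t'/4$. Under the product of Gaussian, counting and Lebesgue measure, their mass is at least
$$\mathbb P(\mathcal B)\,(c_jdt/n)^n(t'/2)^n. \tag{13}$$

We bound the same mass from above in terms of $\zeta'=\zeta+Py$ and $h'=h(\zeta')$. We have $\|y\|\le2t\sqrt n$ and $\|Py-y\|\le\tau\|y\|$. So (11) gives $\|(h'-h-y)_A\|\le C\tau^ct\sqrt n$ for all small $A$. Hence at most $\tau^cn$ entries of $h'-h-y$ exceed $t'/4$ in absolute value.

The set $W=\{|h_i'|\le t'/2\}$ is determined by $\zeta'$, and it therefore satisfies
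$$|W|\le N_{j+1}+2n\le3c_{j+1}dt',\qquad|I\setminus W|\le\tau^cn .$$
Given $\zeta'$, the number of possible $I$ is thus at most
$$\Big(\frac{3ec_{j+1}dt'}n\Big)^n\Big(\frac{ed}{\tau^cn}\Big)^{\tau^cn}\le\Big(\frac{3e^2c_{j+1}dt'}n\Big)^n,$$
and $y$ lies in a cube of volume $(4t)^n$.

By (a) and (c), $\|\zeta_I\|\le C\sqrt{n\log(1/\tau)}$. So the ratio of the Gaussian densities at $\zeta$ and $\zeta'$ is $\exp(\zeta\cdot y+\|Py\|^2/2)\le e^n$. The mass is therefore at most $(12e^3c_{j+1}dtt'/n)^n$. Comparison with (13) gives $\mathbb P(\mathcal B)\le e^{-n}$. ∎

### A.7 Proof of Theorem 3.1 and Corollary 3.1

Assume the weights are good. By passing to subsequences, we may treat two ranges of $dw$ separately.

**The range $dw\le\log^2d$.** By Lemma 4.4, w.h.p. no $h_i$ lies within $1/(d\log d)$ of $\pm w_*$. By (1), every stationary point satisfies $|\Psi(u_i)-h_i|\le d^{-1-c}$ for all $i$. This confines $u_i$ to one interval if $|h_i|>w_*$, and to three intervals if $|h_i|<w_*$. There are $K$ indices of the second kind.

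On these intervals $|\Psi'|\ge c\tau^2/\log^3d$. This is clear for $|t|\ge C\ell$. For $0\le t\le C\ell$, let $t_b$ minimize $\Psi$ on $[0,\infty)$, so that $\Psi(t_b)=-w_*$. Convexity gives
$$\frac1{2d\log d}\le\Psi(t)-\Psi(t_b)\le C\ell\,|\Psi'(t)|.$$
Negative $t$ is symmetric.

If two stationary points use the same intervals, Lemma 4.2 gives
$$c\tau^2\|v_{A_0}\|/\log^3d\le\tau^cE\le C\tau^{2+c}\|v_{A_0}\|. \tag{14}$$
So $E=0$ and the points coincide. Thus $N'\le3^K$. Lemma 4.3 with $U=0$ excludes middle intervals at local maxima, so $N\le2^K$.

Conversely, prescribe the left or the right interval for each of the $K$ indices. For the right interval take
$$U_i'(t)=(\Psi(t)+w_*)_+\mathbf 1\{t<t_b\}.$$
For the left interval take the reflection $U_i(-t)$ of this function. Let $U_i=0$ at all other indices. Then $\|\nabla U\|\le2w_*\sqrt K\le Cw\sqrt{n_0}$.

By (1), a global maximizer $u$ of $F+U$ satisfies $\Psi(u_i)-U_i'(u_i)=h_i+O(d^{-1-c})$. Where the right interval was prescribed, $\Psi-U_i'\le-w_*$ on $(-\infty,t_b]$, which forces $u_i>t_b$. The left case is symmetric. So $U$ is constant near $u$, and $u$ is a local maximum of $F$ in the prescribed intervals. Hence
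$$N=2^K\quad\text{w.h.p.}$$

By Lemma 4.4, the factorial moments of $K$ are $(1+o(1))\lambda^n+o(1)$. Under the hypotheses of part 1, $dw$ is bounded, so part 1 follows. If $\lambda\to\infty$, Chebyshev's inequality gives $K/\lambda\to1$ in probability, which proves part 2 in this range. If $\kappa<0$, then $K=0$, which proves part 3 in this range.

**The range $dw\ge\log^2d$.** Now $\tau=\rho$ and $n_0\asymp dw$. If $\kappa<0$, then $\Psi'\ge|b|\ge c\tau^2$ everywhere. So (14) holds without the logarithm for any two stationary points, and part 3 follows.

Assume now that $\kappa>0$, so that $b\asymp\tau^2$ and $\lambda\asymp dw$.

*Lower bound in part 2.* Let $\epsilon_1$ be a small constant, chosen below. By Lemma 4.5, take $I$ of size $n\asymp dw$, with $n\le n_0$ and $|h_i|\le\epsilon_1w$ on $I$. The constants $C$ below do not depend on $\epsilon_1$.

The function $V(t)=bt^2/2-|t|^p/p$ has $V'=-\Psi$. It is maximal at $\pm t_1$, where $t_1=b^{1/(p-2)}\asymp\ell$. For $y\in\mathbb R^I$ with $\|y\|_\infty\le C\ell$, consider the Moreau envelopes
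$$M(y)=\max_{u\in B}\{F(u)-b\|u_I-y\|^2\},\qquad M_0(y)=\sum_{i\in I}\max_t\{V(t)-b(t-y_i)^2\},$$
with maximizers $u(y)$ and $t(y)$. Comparison with $u^*$ gives $\|u_I(y)-y\|\le\|u_I^*-y\|\le C\ell\sqrt n$. So (1) applies and gives
$$\|\Psi(u_I(y))+2b(u_I(y)-y)\|\le2\epsilon_1w\sqrt n .$$
The same expression vanishes at $t(y)$, and $\Psi'+2b\ge b$. Hence $\|u_I(y)-t(y)\|\le C\epsilon_1\ell\sqrt n$. Along any segment, the derivative of $M-M_0$ is almost everywhere $2b(u_I(y)-t(y))\cdot\dot y$. So $M-M_0$ is $C\epsilon_1w\sqrt n$-Lipschitz.

Fix $\varsigma\in\{\pm1\}^I$. We have $M(u_I^*)=F(u^*)$, $M_0(t_1\varsigma)\ge M_0(u_I^*)$ and $t(t_1\varsigma)=t_1\varsigma$. Thus $u=u(t_1\varsigma)$ satisfies
$$F(u)\ge F(u^*)-C\epsilon_1w\ell n,\qquad\|u_I-t_1\varsigma\|\le C\epsilon_1\ell\sqrt n. \tag{15}$$

Define $t_2\in(0,t_1)$ by $\psi'(t_2)=b/2$. Choose an odd $C^2$ function $\vartheta$ that equals $c_1w\ell$ on $[t_2,\infty)$, with $|\vartheta''|\le b/4$ and $|\vartheta'|\le Cw$. This is possible for a small constant $c_1$. Let $u^\varsigma$ maximize $F(u)+\sum_{i\in I}\varsigma_i\vartheta(u_i)$ over $B$. For small $\epsilon_1$, (15) shows that the maximum is at least $F(u^*)+c_1w\ell n/2$.

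Since $\Psi'\pm\vartheta''\le-b/4$ on $[-t_2,t_2]$, Lemma 4.3 gives $|u_i^\varsigma|>t_2$ for all $i\in I$. The added term is therefore constant near $u^\varsigma$, and $u^\varsigma$ is a local maximum of $F$. Because $F(u^\varsigma)\le F(u^*)$,
$$\sum_{i\in I}\varsigma_i\operatorname{sgn}u_i^\varsigma\ge n/2 .$$
By Hoeffding's inequality, a single point satisfies this for at most a fraction $e^{-n/8}$ of all $\varsigma$. Hence $N\ge e^{n/8}$.

*Upper bound in part 2.* Choose $\beta\in C^1$ supported in $[-C\ell,C\ell]$, with $|\beta'|\le C\tau^2$ and $(\Psi+\beta)'\ge\tau^2$. It suffices to cut off $(b+\tau^2)t$ smoothly at a large multiple of $\ell$. On pairs $(\zeta,u)$ with $\zeta$ good and $u$ stationary for $F_\zeta$, define
$$\Theta=\zeta+P\beta(u).$$
By regularity, $\beta(u)$ has at most $Cn_0$ nonzero entries, and its norm is at most $Cw\sqrt{n_0}$.

Take two pairs with $\|\Theta'-\Theta\|\le w$, and put $y=\beta(u')-\beta(u)$. By (5), $u'$ is $\Delta$-stationary for $F_\zeta$, where
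$$\Delta=-y+O(\|\Theta'-\Theta\|+\tau\|y\|).$$
Let $A=A_0\cup\operatorname{supp}y$. Then $\|y\|\le C\tau^2\|v_A\|$, and Lemma 4.2(i) gives $E\le C(\tau^2\|v_A\|+\|\Theta'-\Theta\|)$. By Lemma 4.2(ii),
$$\tau^2\|v_A\|\le\big\|\big((\Psi+\beta)(u')-(\Psi+\beta)(u)\big)_A\big\|\le C\|\Theta'-\Theta\|+C\tau^{2+c}\|v_A\| .$$
Hence $E\le C\|\Theta'-\Theta\|$. So $\Theta$ determines the pair, and $\beta(u)$ is a locally $C$-Lipschitz function of $\Theta$.

Split the range of $\Theta$ according to the support of $\beta(u)$. On each piece, the map $\Theta\mapsto\zeta=\Theta-P\beta(u)$ has an approximate derivative almost everywhere. It differs from the identity by a matrix of rank at most $Cn_0$ and norm at most $C$. So the Jacobian is at most $e^{Cdw}$.

The ratio of the Gaussian densities at $\zeta$ and $\Theta$ is $\exp(\zeta\cdot\beta(u)+\|P\beta(u)\|^2/2)\le e^{Cdw}$. Each good $\zeta$ has exactly $N'$ preimages, so the area formula gives $\mathbb E[N'\mathbf 1_{\rm good}]\le e^{Cdw}$. Markov's inequality completes part 2.

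**Part 4.** Let $u$ be stationary and $v=u-u^*$. Then $\nabla F(u)\cdot(u^*-u)\le0$. Taylor's formula, (7), (8) and Lemma 4.2(i) give
$$F(u^*)-F(u)\le C\tau\|v\|\|v\|_*+C\tau^2\|v\|^2\le CE^2/\tau^2\le Cw\ell n_0 .$$
By (4), $F(u)-F(0)=g\cdot u+O(\tau d)=\nu d+O(\tau d)$ at every stationary point. So the gain in $f$ has order $\rho\sqrt d$, and the relative gap is at most $Cw\ell n_0/d$. This is $O(\rho^{(4p-2)/(p-2)})$ if $dw\ge\log^2d$, and $o(d^{-2})$ otherwise.

**Corollary 3.1.** On the feasible set, $\|\nabla^2f\|\le C/\sqrt d$ by (b) and (c). For a step size $\eta_0\le c\sqrt d$, each PGA step therefore increases $f$ by at least $\|\delta_{t+1}-\delta_t\|^2/(2\eta_0)$. The steps thus tend to zero, and every limit point is stationary. If the stationary point is unique, compactness gives convergence to it. ∎
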